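\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[A short proof of convergence of OMF for Markovian data]{A short proof of convergence of\\ online matrix factorization for Markovian data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Online Matrix Factorization (OMF) learns a dictionary from a data stream by minimizing a running average of quadratic surrogates. Lyu, Needell, and Balzano showed that the dictionaries approach the critical points of the expected loss when the stream is a function of a Markov chain. Their argument rests on uniform limit theorems for empirical processes. We give a short proof in which the only probabilistic limit theorem is the convergence of $L^2$-bounded martingales. The idea is that the quadratics lying above the expected loss form a finite-dimensional convex set, and the averaged surrogate approaches this set in the sense of Blackwell. The proof also allows more general weights. Finally, we show by counterexamples that the original statement needs two corrections, both implicit in its proof. Its eigenvalue hypothesis is needed for the assertions on the losses as well, and ``local extrema'' must mean critical points.
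\end{abstract}

\maketitle

\section{Introduction}

A common way to summarize a large data set is to express each data point through a few shared features. Matrix factorization does this by approximating a data matrix $X\in\R^{d\times n}$ by $WH$, where the columns of the \emph{dictionary} $W\in\R^{d\times r}$ are the features and the \emph{code} $H\in\R^{r\times n}$ holds the coefficients. In online matrix factorization (OMF), matrices $X_1,X_2,\dots$ arrive one by one, and the dictionary is revised after each arrival.

The standard OMF algorithm is due to Mairal, Bach, Ponce, and Sapiro \cite{MBPS}, who proved its convergence for i.i.d.\ data (see also \cite{Mairal}). Streams produced by Markov chain Monte Carlo are not independent. Lyu, Needell, and Balzano \cite[Thm.~4.1]{LNB} extended the convergence theorem to such streams and to a class of non-convex constraints, and used it to justify Network Dictionary Learning. The purpose of this paper is to give a simpler proof of their theorem.

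\subsection{Theoretical contribution}

Let $f$, $f_t$, and $\hat f_t$ be the expected, empirical, and surrogate losses, and let $W_t$ be the dictionary at time $t$. The quantity $\hat f_t(W_t)$ tends to decrease at a rate proportional to the gap $\hat f_t(W_t)-f(W_t)$. To exploit this, one has to show that the negative part of the gap is summable against the weights $w_t$ of the algorithm.

The proof in \cite{LNB} uses $\hat f_t\ge f_t$ and a rate of convergence for $\sup_W|f_t(W)-f(W)|$. That rate comes from Levental's uniform central limit theorem for Markov chains \cite{Levental}, an entropy bound for Gaussian processes, and a transfer from balanced to general weights. The dependence between $X_t$ and $W_{t-1}$ is handled separately, by conditioning on a distant past. The later extensions to tensors \cite{LSN} and to general surrogates \cite{Lyu} also go through uniform estimates for $f_t-f$. The analyses of dependent data in \cite{AL,PL} concern different algorithms.

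We compare $\hat f_t$ with $f$ directly. Although $f$ can be complicated, the set
\[
K=\{\text{quadratic polynomials $q$ with $q\ge f$ on a fixed ball}\}
\]
is a closed convex subset of a Euclidean space, and $\hat f_t$ is a running average in that space. Expanding one square bounds $\dist(\hat f_t,K)$, and this is the only rate we need. One elementary identity (Lemma~\ref{lem:corrector}) removes the Markovian dependence, both in this step and in the descent inequality. Thus the proof uses no empirical process theory, no central limit or ergodic theorem, and no sequence of lags. It is given in full in Section~\ref{sec:proof}, and it does not rely on any lemma of \cite{LNB}.

The individual tools are known. Lemma~\ref{lem:corrector} is the Poisson equation, or perturbed test function, device of stochastic approximation \cite{BMP,KY}; see \cite{KMMW} for its use with non-convex objectives. The projection argument is Blackwell's \cite{Blackwell}, and it has versions for Markov chains \cite{Kamal} and for set-valued payoffs \cite{MPS}. Surrogates are treated as points of a finite-dimensional space in \cite{CM,DFHW}. Square-summable increments are used to control sampling bias in \cite{PL}. The descent inequality, the stability of the iterates, and the final tangency argument come from \cite{MBPS,Mairal}, and the role of the ellipsoidal constraint comes from \cite{LNB}. What appears to be new is the use of approachability of $K$ in place of the uniform rate for $f_t-f$, together with the counterexamples in Section~\ref{sec:examples}.

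\section{Background}

\subsection{Algorithm for online matrix factorization}

Fix $\lambda>0$, nonempty constraint sets $\cC\subseteq\R^{d\times r}$ and $\cC'\subseteq\R^{r\times n}$, and a deterministic non-increasing sequence of weights $(w_t)_{t\ge1}$ in $(0,1]$. Starting from $W_0\in\cC$, $A_0=0$, and $B_0=0$, the scheme of \cite{LNB} is
\begin{equation}\label{eq:omf}
\begin{cases}
H_t\in\argmin_{H\in\cC'}\ \|X_t-W_{t-1}H\|_F^2+\lambda\|H\|_1,\\
A_t=(1-w_t)A_{t-1}+w_tH_tH_t^T,\\
B_t=(1-w_t)B_{t-1}+w_tH_tX_t^T,\\
W_t\in\argmin_{W\in\cC\cap\cE_t}\ \tr(WA_tW^T)-2\tr(WB_t),
\end{cases}
\end{equation}
where $\cE_t=\{W:\tr((B_t^T-WA_t)(W_{t-1}-W)^T)\le0\}$. A \emph{solution} of \eqref{eq:omf} is a sequence $(W_t,H_t)$ that satisfies it and is adapted to the filtration $(\cF_t)$ of Subsection~\ref{sub:mc}. So ties may be broken in any way that does not look into the future.

\subsection{Notation}

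For matrices, $\langle A,B\rangle=\tr(AB^T)$ and $\|A\|_F^2=\langle A,A\rangle$, and $\|A\|_1$ is the sum of the absolute values of the entries. In a general Euclidean space we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Constants in $O(\cdot)$ do not depend on $t$. They are deterministic unless we are arguing along a fixed sample path.

\section{Preliminary discussions}

\subsection{Markov chains on countable state space}\label{sub:mc}

Let $(Y_t)_{t\ge0}$ be a Markov chain on a countable set $\Omega$, with respect to a filtration $(\cF_t)$, with transition matrix $P$ and stationary distribution $\pi$. Its initial distribution is arbitrary. For $k\ge1$ put
\[
\Delta_k=\sup_{y\in\Omega}\|P^k(y,\cdot)-\pi\|_{TV}=\frac12\sup_{y\in\Omega}\sum_{y'\in\Omega}|P^k(y,y')-\pi(y')|.
\]
Let $\Pi$ be the matrix all of whose rows equal $\pi$. Then $2\Delta_k$ is the norm of $P^k-\Pi=(P-\Pi)^k$ as an operator on bounded functions. In particular, the sequence $(2\Delta_k)$ is submultiplicative.

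\subsection{Empirical and surrogate loss functions}

Suppose $X_t=\varphi(Y_t)$. For $W\in\R^{d\times r}$, the loss and the expected loss are
\[
\ell(X,W)=\inf_{H\in\cC'}\big(\|X-WH\|_F^2+\lambda\|H\|_1\big),\qquad f(W)=\sum_{y\in\Omega}\pi(y)\,\ell(\varphi(y),W).
\]
Write $q_{y,H}(W)=\|\varphi(y)-WH\|_F^2+\lambda\|H\|_1$ and $q_t=q_{Y_t,H_t}$. By the choice of $H_t$, we have $q_t(W_{t-1})=\ell(X_t,W_{t-1})$. The empirical and surrogate losses are given by $f_0=\hat f_0=0$ and
\[
f_t=(1-w_t)f_{t-1}+w_t\,\ell(X_t,\cdot),\qquad \hat f_t=(1-w_t)\hat f_{t-1}+w_t\,q_t.
\]
Up to an additive constant, $\hat f_t(W)$ equals $\tr(WA_tW^T)-2\tr(WB_t)$. Hence $\nabla\hat f_t(W)=2(WA_t-B_t^T)$, and the last line of \eqref{eq:omf} says that
\begin{equation}\label{eq:update}
W_t\text{ minimizes $\hat f_t$ over }\big\{W\in\cC:\langle\nabla\hat f_t(W),W_{t-1}-W\rangle\ge0\big\}.
\end{equation}

\section{Statement of main results}

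\subsection{Setup and assumptions}

We use the hypotheses of \cite{LNB}, with the same labels.
\begin{itemize}
\item[(A1)] $X_t=\varphi(Y_t)$, where $\Omega$ is countable and $\varphi:\Omega\to\R^{d\times n}$ is bounded.
\item[(A2)] $\cC$ is a disjoint union of compact convex sets $\cC_1,\dots,\cC_m$.
\item[(M1)] The chain $(Y_t)$ is irreducible, aperiodic, and positive recurrent.
\item[(M2)] For some non-decreasing sequence of integers $0\le a_t<t$,
\[
\sum_{t\ge1}w_{t-a_t}^2\sqrt t<\infty,\qquad \sum_{t\ge1}w_t^2a_t<\infty,\qquad \sum_{t\ge1}w_t\Delta_{a_t+1}<\infty.
\]
\item[(C1)] $\ell$ and $f$ are continuously differentiable in $W$, with Lipschitz gradients.
\item[(C2)] For some $\kappa_1>0$ and all large $t$, every eigenvalue of $A_t$ is at least $\kappa_1$.
\end{itemize}
We require (C2) almost surely, and we allow both $\kappa_1$ and the threshold for $t$ to be random. From (C1) we use only that $f$ is continuously differentiable. From (M2) we use only the following consequence (see Proposition~\ref{prop:M3}).
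\begin{itemize}
\item[(M3)] $\sum_{t\ge1}w_t^{3/2}<\infty$ and $\sum_{k\ge1}\Delta_k<\infty$.
\end{itemize}
For $w_t=t^{-\beta}$, condition (M2) forces $\beta>3/4$, whereas (M3) allows $\beta>2/3$.

A point $W\in\cC_i$ is a \emph{critical point} of $f$ in $\cC$ if $\langle\nabla f(W),W'-W\rangle\ge0$ for all $W'\in\cC_i$. The sets $\cC_i$ are at positive distance from each other, so this means that $-\nabla f(W)$ lies in the normal cone of $\cC$ at $W$.

\subsection{Statement of main results}

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A2)}, \textup{(M1)--(M2)}, \textup{(C2)}, and $\sum_tw_t=\infty$. Every solution of \eqref{eq:omf} has the following properties.
\begin{itemize}
\item[(i)] $\hat f_t(W_t)$ converges almost surely, and $\lim_t\E[f_t(W_t)]=\lim_t\E[\hat f_t(W_t)]<\infty$.
\item[(ii)] Almost surely, $f_t(W_t)-\hat f_t(W_t)\to0$ and $f(W_t)-\hat f_t(W_t)\to0$.
\item[(iii)] If \textup{(C1)} also holds, then almost surely
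\[
\|\nabla f(W_t)-2(W_tA_t-B_t^T)\|_F\to0,
\]
and the distance from $W_t$ to the set of critical points of $f$ in $\cC$ tends to zero.
\end{itemize}
The same conclusions hold with \textup{(M3)} in place of \textup{(M2)}.
\end{theorem}

The almost sure convergence in (i) and the last sentence are additions to \cite[Thm.~4.1]{LNB}. Apart from a missing transpose on $B_t$, we depart from the printed statement in two places. In both, the literal statement is false.

First, \cite{LNB} lists (C2) only in part (iii). Its proof of (i) and (ii) nevertheless uses (C2), through \cite[Prop.~7.3]{LNB}. Examples~\ref{ex:ties} and~\ref{ex:noties} show that (i) and (ii) can both fail without it, even when every minimizer in \eqref{eq:omf} is unique. Remark~\ref{rem:C2} records what our proof gives without (C2).

Second, part (iii) is printed with ``local extrema''. The abstract of \cite{LNB} says critical points, and its proof checks the normal cone condition. Example~\ref{ex:saddle} shows that this is the correct reading.

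\section{Examples: the two corrections are necessary}\label{sec:examples}

This section is not used in the proof of Theorem~\ref{thm:main}. In each example the chain is finite, irreducible, and aperiodic, and $w_t$ is of order $1/t$. So $\sum_tw_t=\infty$ and (A1), (M1), and (M2) hold, with $a_t=\lfloor\sqrt t\rfloor-1$. Condition (A2) will be evident.

\subsection{The eigenvalue condition}

If a column of the dictionary is never used, then the surrogate does not see it. That column can follow the chain closely enough to remain useless for the next sample, although it is useful on average.

\begin{example}\label{ex:ties}
Let $(Y_t)$ be the simple random walk on a triangle, and let $X_t=e_{Y_t}$ be the corresponding standard basis vector of $\R^3$. Take $r=n=\lambda=1$, $w_t=1/t$, $\cC'=\R$, and let $\cC$ be the unit ball. Since $X_t\perp X_{t-1}$, the choice $W_t=X_t$, $H_t=0$ solves \eqref{eq:omf}, with $A_t=0$ and $B_t=0$. Here $\hat f_t(W_t)=1$. However, $\ell(e_i,e_j)$ equals $3/4$ if $i=j$ and $1$ otherwise, so $f_t(W_t)\to11/12=f(W_t)$. Hence (i) and (ii) fail.
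\end{example}

The next example shows that ties are not the cause.

\begin{example}\label{ex:noties}
Let $(\sigma_t)$ be the chain on $\{0,1\}$ that always moves from $1$ to $0$, and moves from $0$ to a uniformly chosen state. Start it with $\sigma_{-1}=0$ and $\sigma_0=1$. Then $Y_t=(\sigma_{t-1},\sigma_t)$ is a chain on three states with uniform stationary distribution. Put $x_t=\sigma_t-\sigma_{t-1}$ and $z_t=1-\sigma_{t-1}$. Take $\lambda=1$, $w_t=2/(t+1)$, $\cC'=[0,1]^2$, and
\[
X_t=\begin{pmatrix}4\\x_t\\z_t\end{pmatrix},\qquad
W(u,v)=\begin{pmatrix}1&0\\u&0\\0&v\end{pmatrix},\qquad
\begin{aligned}
\cC_1&=\{W(u,0):-1\le u\le0\},\\
\cC_2&=\{W(u,1):0\le u\le1\}.
\end{aligned}
\]
At $W(u,v)\in\cC$, the coding objective is $(4-h_1)^2+(x_t-uh_1)^2+h_1+(z_t-vh_2)^2+h_2$. It is strictly decreasing in $h_1\in[0,1]$, and its unique minimizer is $(1,z_tv/2)^T$. Therefore
\[
\ell(X_t,W(u,v))=10+(x_t-u)^2+z_t-z_tv/4.
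\]
The weighted average of $x_1,\dots,x_t$ is
\[
\bar x_t=\frac{2}{t(t+1)}\sum_{s=1}^ts\,x_s=\frac{2}{t(t+1)}\sum_{s=0}^{t-1}(\sigma_t-\sigma_s)\in[-1,1].
\]
Since $\sigma_0=1$ and $\sigma_1=0$, it is strictly negative when $\sigma_t=0$ and strictly positive when $\sigma_t=1$.

Set $\bar x_0=0$ and $W_0=W(0,1)$. We claim that $W_t=W(\bar x_t,\sigma_t)$ for all $t$. Suppose this holds before time $t$. Since $z_s\sigma_{s-1}=0$, we get $H_s=(1,0)^T$ for all $s\le t$, so $\hat f_t(W(u,v))$ is $(u-\bar x_t)^2$ plus a constant. Its unique minimizer in $\cC$ is $W(\bar x_t,\sigma_t)$. The derivatives in $u$ and $v$ vanish there, so this point satisfies the constraint in \eqref{eq:update}. This proves the claim.

It follows that $\hat f_t(W_t)-f_t(W_t)=\sigma_t\bar z_t/4$, where $\bar z_t$ is the weighted average of $z_1,\dots,z_t$. By the ergodic theorem and summation by parts, $\bar z_t\to2/3$ almost surely. So the difference has $\limsup$ equal to $1/6$ almost surely, and its expectation tends to $1/18$. Again (i) and (ii) fail.
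\end{example}

\subsection{Critical points and local extrema}

\begin{example}\label{ex:saddle}
Let $\Omega$ be a single point, and let $X_t$ have the two columns $(2,\pm2,0)^T$. Take $r=1$, $\lambda=2$, $w_t=1/t$, $\cC'=\R^{1\times2}$, and $\cC=\{(1,u,v)^T:|u|,|v|\le1/4\}$. A column $x$ contributes $\|x\|^2-\max(|\langle x,W\rangle|-1,0)^2/\|W\|^2$ to the loss, where the second term is zero near $W=0$. So (C1) holds, and on $\cC$,
\[
f=16-\frac{2+8u^2}{1+u^2+v^2}=14-6u^2+2v^2+O(u^4+v^4).
\]
Start at $W_0=(1,0,0)^T$. By induction, $H_t=(1,1)$, $A_t=2$, $\hat f_t=14+2u^2+2v^2$ on $\cC$, and $W_t=W_0$. Thus (C2) holds too. But $W_0$ is a nondegenerate saddle point of $f$ on $\cC$, so it is at positive distance from the set of local extrema.
\end{example}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Preliminary bounds}

\begin{prop}\label{prop:M3}
If $\sum_tw_t=\infty$, then \textup{(M2)} implies \textup{(M3)}.
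\end{prop}

\begin{proof}
The weights are non-increasing, so $w_t^2\sum_{s\le t}\sqrt s\le\sum_{s\ge1}w_{s-a_s}^2\sqrt s<\infty$. Hence $w_t=O(t^{-3/4})$, and $w_t^{3/2}$ is summable. Next, $\sum_tw_t\Delta_{a_t+1}<\infty=\sum_tw_t$ forces $2\Delta_N<1$ for some $N$. By submultiplicativity, $\Delta_k$ decays geometrically.
\end{proof}

From now on we assume (A1)--(A2), (M1), (M3), and $\sum_tw_t=\infty$. In particular, $\sum_tw_t^2<\infty$. Fix a closed ball $\cB\subset\R^{d\times r}$ whose interior contains $\cC$. Let $\cQ$ be the space of polynomials of degree at most two on $\R^{d\times r}$, with the Euclidean norm of the coefficients.

\begin{prop}\label{prop:bounds}
There are nonempty, uniformly bounded sets $K_y\subset\cQ$, $y\in\Omega$, such that $q_t\in K_{Y_t}$ and $\ell(\varphi(y),W)=\inf_{q\in K_y}q(W)$ for $W\in\cB$. Moreover, there is a constant $L$ such that, on $\cB$,
\begin{itemize}
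\item[(a)] $q_t$, $\ell(\varphi(y),\cdot)$, $f$, $f_t$, and $\hat f_t$ take values in $[0,L]$ and are $L$-Lipschitz;
\item[(b)] $|q|\le L\|q\|$ for every $q\in\cQ$.
\end{itemize}
\end{prop}

\begin{proof}
Fix $H^0\in\cC'$, and let $R<\infty$ be the supremum of $q_{y,H^0}(W)$ over $y\in\Omega$ and $W\in\cB$. A code with $\lambda\|H\|_1>R$ is strictly worse than $H^0$ throughout $\cB$. So we can take $K_y=\{q_{y,H}:H\in\cC',\ \lambda\|H\|_1\le R\}$. These polynomials have uniformly bounded coefficients, so they are uniformly bounded and uniformly Lipschitz on $\cB$. Infima and averages inherit these bounds, which gives (a). Part (b) holds because $\cB$ is bounded.
\end{proof}

The following fact is a variant of \cite[Lem.~A.5]{Mairal}.

\begin{lemma}\label{lem:seq}
If a real sequence $(b_t)$ satisfies $\sum_tw_t|b_{t-1}|<\infty$ and $b_t-b_{t-1}=O(w_t)$, then $b_t\to0$.
\end{lemma}

\begin{proof}
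The increments $b_t^2-b_{t-1}^2=O(w_t|b_{t-1}|+w_t^2)$ are summable, so $|b_t|$ converges. The limit is zero because $\sum_tw_t=\infty$.
\end{proof}

\subsection{Convergence of the empirical and surrogate loss}

The Markov property enters only through the next lemma. It replaces a function of $Y_t$ by its stationary mean, up to a telescoping term, a martingale difference, and a small error.

\begin{lemma}\label{lem:corrector}
Let $(\theta_t)_{t\ge0}$ be an adapted process in a subset $\Theta$ of a Euclidean space. Let $\psi:\Omega\times\Theta\to\R$ be bounded, and Lipschitz in $\theta$ uniformly in $y$. Put $\bar\psi(\theta)=\sum_y\pi(y)\psi(y,\theta)$. Then for $t\ge1$,
\[
w_t\psi(Y_t,\theta_{t-1})=w_t\bar\psi(\theta_{t-1})+U_{t-1}-U_t+\xi_t+O\big(w_t\|\theta_t-\theta_{t-1}\|\big),
\]
where $(U_t)$ and $(\xi_t)$ are adapted, $\E[\xi_t\mid\cF_{t-1}]=0$, and $|U_{t-1}|+|\xi_t|=O(w_t)$.
\end{lemma}

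\begin{proof}
After subtracting $\bar\psi$ from $\psi$, we may assume $\bar\psi=0$. Define
\[
\Psi_t(y,\theta)=\sum_{k\ge1}w_{t+k}\sum_{y'\in\Omega}P^k(y,y')\,\psi(y',\theta).
\]
The inner sum is unchanged if $P^k(y,y')$ is replaced by $P^k(y,y')-\pi(y')$. So its absolute value and its Lipschitz constant in $\theta$ are $O(\Delta_k)$. By (M3), those of $\Psi_t$ are $O(w_{t+1})$. By the Markov property,
\[
\xi_t:=w_t\psi(Y_t,\theta_{t-1})+\Psi_t(Y_t,\theta_{t-1})-\Psi_{t-1}(Y_{t-1},\theta_{t-1})
\]
has conditional mean zero given $\cF_{t-1}$. Now put $U_t=\Psi_t(Y_t,\theta_t)$, and note that $\Psi_t(Y_t,\theta_{t-1})=U_t+O(w_t\|\theta_t-\theta_{t-1}\|)$.
\end{proof}

The second lemma is the approachability statement that replaces the uniform limit theorems. It asks for no regularity in the way $Z_t$ is chosen from $K_{Y_t}$, so we will not need the codes to be unique or continuous.

\begin{lemma}\label{lem:approach}
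Let $K_y$, $y\in\Omega$, be any nonempty, uniformly bounded subsets of a Euclidean space. Let $K$ be a closed convex set that contains $\sum_y\pi(y)k_y$ for every choice of points $k_y\in K_y$. Let $Z_t\in K_{Y_t}$ be adapted, and put
\[
S_0=0,\qquad S_t=(1-w_t)S_{t-1}+w_tZ_t,\qquad \rho_t=\dist(S_t,K).
\]
Then, almost surely, $\sum_tw_t\rho_{t-1}<\infty$ and $\rho_t\to0$.
\end{lemma}

\begin{proof}
Let $\Theta$ be a ball containing $0$ and every $K_y$. Then $S_t\in\Theta$ and $\|S_t-S_{t-1}\|=O(w_t)$. Let $p$ be the nearest-point projection onto $K$, and set
\[
\psi(y,s)=\sup_{k\in K_y}\,2\langle s-p(s),\,k-p(s)\rangle,\qquad s\in\Theta.
\]
Since $p$ is $1$-Lipschitz, $\psi$ satisfies the hypotheses of Lemma~\ref{lem:corrector}. Also, $\langle s-p(s),k-p(s)\rangle\le0$ for every $k\in K$. Applying this to $k=\sum_y\pi(y)k_y$, with each $k_y$ nearly attaining the supremum, gives $\bar\psi\le0$.

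With $p_{t-1}=p(S_{t-1})$, we have
\begin{align*}
\rho_t^2&\le\|(1-w_t)(S_{t-1}-p_{t-1})+w_t(Z_t-p_{t-1})\|^2\\
&\le(1-w_t)^2\rho_{t-1}^2+w_t\psi(Y_t,S_{t-1})+O(w_t^2).
\end{align*}
Apply Lemma~\ref{lem:corrector} with $\theta_t=S_t$, and take expectations. Since $U_{t-1}=(1-w_t)^2U_{t-1}+O(w_t^2)$, the numbers $v_t=\E[\rho_t^2+U_t]$ satisfy
\[
v_t\le(1-w_t)^2v_{t-1}+Cw_t^2
\]
for a constant $C$, which we may take to be at least $|v_0|$.

To solve this recursion, let $\eta_0=1$ and $\eta_t=(1-w_t)\eta_{t-1}+w_t^{3/2}$. Then $\eta_t$ is a convex combination of $1,\sqrt{w_1},\dots,\sqrt{w_t}$, so $\eta_t\ge\sqrt{w_t}$. Hence
\[
\eta_t^2-(1-w_t)^2\eta_{t-1}^2\ \ge\ w_t^{3/2}\eta_t\ \ge\ w_t^2,
\]
and $v_t\le C\eta_t^2$ by induction. Since $U_t=O(w_{t+1})=O(\eta_t^2)$, we get $\E[\rho_t]\le\E[\rho_t^2]^{1/2}=O(\eta_t)$. Summing $w_t\eta_{t-1}=\eta_{t-1}-\eta_t+w_t^{3/2}$ gives $\sum_tw_t\eta_{t-1}\le1+\sum_tw_t^{3/2}<\infty$. So $\sum_tw_t\rho_{t-1}$ has finite mean and is almost surely finite. Finally, $|\rho_t-\rho_{t-1}|\le\|S_t-S_{t-1}\|=O(w_t)$, and Lemma~\ref{lem:seq} gives $\rho_t\to0$.
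\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Write $G_t=\hat f_t(W_t)-f(W_t)$ and $\delta_t=\|W_t-W_{t-1}\|_F$.

\medskip\noindent\emph{Step 1: comparison with the expected loss.}
Apply Lemma~\ref{lem:approach} in $\cQ$, with $Z_t=q_t$, the sets $K_y$ of Proposition~\ref{prop:bounds}, and
\[
K=\{q\in\cQ:q\ge f\text{ on }\cB\}.
\]
The hypothesis on $K$ holds because every member of $K_y$ lies above $\ell(\varphi(y),\cdot)$ on $\cB$. Here $S_t=\hat f_t$. So $\rho_t=\dist(\hat f_t,K)$ satisfies, almost surely,
\begin{equation}\label{eq:major}
\sum_tw_t\rho_{t-1}<\infty,\qquad \rho_t\to0,\qquad G_t\ge-L\rho_t,
\end{equation}
where the last bound comes from Proposition~\ref{prop:bounds}(b).

Next, fix $W\in\cC$ and apply the lemma in $\R$, to the singletons $\{\ell(\varphi(y),W)\}$ and the target $\{f(W)\}$. It gives $f_t(W)\to f(W)$ almost surely. This holds simultaneously on a countable dense subset of the compact set $\cC$. All the functions are $L$-Lipschitz, so
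\begin{equation}\label{eq:unif}
\sup_{W\in\cC}|f_t(W)-f(W)|\to0\qquad\text{almost surely.}
\end{equation}

\medskip\noindent\emph{Step 2: descent.}
Let $D=W_{t-1}-W_t$. By \eqref{eq:update} and (C2), for all large $t$,
\begin{equation}\label{eq:growth}
\hat f_t(W_{t-1})-\hat f_t(W_t)=\langle\nabla\hat f_t(W_t),D\rangle+\tr(DA_tD^T)\ge\kappa_1\delta_t^2.
\end{equation}
On the other hand, Lemma~\ref{lem:corrector} with $\psi(y,W)=\ell(\varphi(y),W)$ and $\theta_t=W_t$ gives a constant $c$ such that
\begin{align*}
\hat f_t(W_{t-1})&=(1-w_t)\hat f_{t-1}(W_{t-1})+w_t\,\ell(X_t,W_{t-1})\\
&\le\hat f_{t-1}(W_{t-1})-w_tG_{t-1}+U_{t-1}-U_t+\xi_t+cw_t\delta_t.
\end{align*}
The martingale $M_t=\sum_{s\le t}\xi_s$ is bounded in $L^2$, because $\sum_tw_t^2<\infty$. Hence it converges almost surely. For the rest of the proof, fix a sample path on which $M_t$ converges and \eqref{eq:major}, \eqref{eq:unif}, and (C2) hold.

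Put $V_t=\hat f_t(W_t)+U_t-M_t$, which is a bounded sequence. We have $cw_t\delta_t\le\frac{\kappa_1}2\delta_t^2+\frac{c^2}{2\kappa_1}w_t^2$, and $|G_t|\le G_t+2L\rho_t$ by \eqref{eq:major}. So the last two displays give, for large $t$,
\[
V_t+\frac{\kappa_1}2\delta_t^2+w_t|G_{t-1}|\le V_{t-1}+\varepsilon_t,\qquad \varepsilon_t:=2Lw_t\rho_{t-1}+\frac{c^2}{2\kappa_1}w_t^2.
\]
The errors $\varepsilon_t$ are summable. Thus $V_t-\sum_{s\le t}\varepsilon_s$ is bounded and eventually non-increasing, so it converges and its decrements are summable. Since $U_t\to0$, we conclude that
\begin{equation}\label{eq:sums}
\hat f_t(W_t)\text{ converges},\qquad \sum_t\delta_t^2<\infty,\qquad \sum_tw_t|G_{t-1}|<\infty.
\end{equation}

\medskip\noindent\emph{Step 3: proof of \textup{(i)} and \textup{(ii)}.}
The pieces of $\cC$ are at positive distance from each other, and $\delta_t\to0$. So $W_t$ eventually stays in one piece $\cC_i$. When $W_{t-1}\in\cC_i$, a minimizer of $\hat f_t$ over the convex set $\cC_i$ satisfies the constraint in \eqref{eq:update}, by first-order optimality. Therefore
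\begin{equation}\label{eq:min}
W_t\text{ minimizes $\hat f_t$ over $\cC_i$ for all large $t$.}
\end{equation}
In particular, $\hat f_{t-1}(W_{t-1})\le\hat f_{t-1}(W_t)$ for large $t$. Substituting $\hat f_t=(1-w_t)\hat f_{t-1}+w_tq_t$ in \eqref{eq:growth} then gives
\[
\kappa_1\delta_t^2\le w_t\big(q_t(W_{t-1})-q_t(W_t)\big)\le Lw_t\delta_t,
\]
so $\delta_t=O(w_t)$. Hence $|G_t-G_{t-1}|\le Lw_t+2L\delta_t=O(w_t)$, and $G_t\to0$ by \eqref{eq:sums} and Lemma~\ref{lem:seq}. Together with \eqref{eq:unif}, this proves (ii). Now $\hat f_t(W_t)$ and $f_t(W_t)$ lie in $[0,L]$ and converge almost surely to the same limit, so (i) follows by bounded convergence.

\medskip\noindent\emph{Step 4: proof of \textup{(iii)}.}
The sequence $(W_t,\hat f_t)$ is bounded. So every subsequence has a further subsequence that converges to some $(W_*,q_*)\in\cC_i\times\cQ$, and it suffices to prove both claims along the latter. Since $\rho_t\to0$, we have $q_*\ge f$ on $\cB$. Since $G_t\to0$, we have $q_*(W_*)=f(W_*)$. Thus $q_*-f$ attains its minimum over $\cB$ at the interior point $W_*$, and so $\nabla q_*(W_*)=\nabla f(W_*)$. Along our subsequence, it follows that
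\[
\nabla f(W_t)\to\nabla f(W_*)\qquad\text{and}\qquad 2(W_tA_t-B_t^T)=\nabla\hat f_t(W_t)\to\nabla f(W_*).
\]
This is the first claim. By \eqref{eq:min}, $\langle\nabla\hat f_t(W_t),W-W_t\rangle\ge0$ for all $W\in\cC_i$ and all large $t$. In the limit, $\langle\nabla f(W_*),W-W_*\rangle\ge0$ for all $W\in\cC_i$. So $W_*$ is a critical point, which gives the second claim.
\end{proof}

\begin{remark}\label{rem:C2}
Step 1 and the convergence of $M_t$ do not use (C2), and the remaining argument is pathwise. So if (C2) is not assumed, then \eqref{eq:major} and \eqref{eq:unif} still hold, and the almost sure conclusions of Theorem~\ref{thm:main} hold on the event that the least eigenvalue of $A_t$ has positive $\liminf$. In (i) and (ii), one can also replace (C2) by the weaker assumption that $\delta_t=O(w_t)$ almost surely, which is the consequence of (C2) used in \cite{LNB}. Indeed, \eqref{eq:growth} always holds with $\kappa_1=0$, the term $cw_t\delta_t$ is then summable, and Step 3 can start from $\delta_t=O(w_t)$.
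\end{remark}

\end{document}
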